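\documentclass[11pt]{article}

\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{\mathbf{Tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\Sym}{\mathrm{Sym}_n}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
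\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\Gh}{\widehat{G}}

\begin{document}

\title{The Sharp Sample Complexity of Least-Squares Temporal Difference Learning on the Linear Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least-squares temporal difference learning (LSTD) is a standard way to evaluate a policy without a model. Tu and Recht bounded the number of samples it needs on the discounted Linear Quadratic Regulator (LQR), and asked whether their bound is sharp. We determine the worst-case sample complexity up to logarithmic factors. For $n$-dimensional closed-loop systems whose controllability gramian has norm at most $b$, and a discount factor $\gamma\ge 1/2$, the trajectory length needed for relative error $\varepsilon$ is
\[
\frac{n^2b}{\varepsilon^2}+\frac{n^2b}{\varepsilon}\sqrt{\min\Big\{n,\,b,\,\frac1{1-\gamma}\Big\}}\:.
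\]
The earlier bound is cubic in $b$ and grows like $(1-\gamma)^{-4}$, whereas ours stays bounded as $\gamma\to1$. We prove that both terms are necessary once $\varepsilon$ is below an inverse polylogarithmic threshold. The second term comes from a finite-sample bias that asymptotic analysis does not detect, and it can exceed the first by a factor of nearly $\sqrt n$. Our upper bound also has an instance-dependent form whose leading term is sharp on every instance.
\end{abstract}

\section{Introduction}

How much data a model-free reinforcement learning method needs depends on the dimension of the problem, on the planning horizon, and on how slowly the state evolves. The Linear Quadratic Regulator (LQR) is one of the few continuous problems where one can hope to separate these effects exactly. The most basic task is to evaluate a fixed policy from one trajectory, and the most basic method is the least-squares temporal difference (LSTD) estimator~\cite{bradtke96}.

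Tu and Recht~\cite{tu18} gave a finite-time analysis of this estimator on discounted LQR. Let $n$ be the state dimension, $\gamma$ the discount factor, $\eta=\gamma/(1-\gamma)$, and $P_\infty$ the closed-loop controllability gramian. Their main theorem bounds the relative Frobenius error of the estimated value matrix after $N$ steps by
\begin{align}
\widetilde O\left(\frac{\eta\sqrt{\norm{P_\infty}}\,\max\{\Tr(P_\infty),\eta\sqrt n\}}{\sqrt N\,\lambda_{\min}^2(P_\infty)}\right)
\quad\text{provided}\quad
N\ge\widetilde\Omega\left(\frac{\max\{\Tr(P_\infty)^2,\eta^2n\}}{(1-\rho)\lambda^2_{\min}(P_\infty)}\right), \label{eq:old}
\end{align}
where $\rho$ is a decay rate of the closed loop. Over systems with $\norm{P_\infty}\le b$, this bound calls for $(\eta^2n^2b^3+\eta^4nb)/\varepsilon^2$ samples. Their experiments suggested that the dependence on the gramian is conservative, and they left its true form, and lower bounds for LSTD, open.

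We answer both questions, for the same estimator and the same error metric. Suppose that $aI\preceq P_\infty\preceq bI$ with $a\ge1$, and that $N$ exceeds $n^2b$ by a polylogarithmic factor. Theorems~\ref{thm:main} and~\ref{thm:lower} show that the worst-case relative error is, up to logarithmic factors in the second term only,
\begin{align}
\frac{\eta}{\eta+a}\left(\sqrt{\frac{n^2b}{N}}+\sqrt\chi\,\frac{n^2b}{N}\right),
\qquad \chi:=\min\left\{n,\ \frac{1+\eta/a}{1+\eta/b}\right\}. \label{eq:rate}
\end{align}
Thus the error does not diverge as the horizon grows, and the number of samples needed for high accuracy is linear in $b$. However, the variance of LSTD does not by itself determine the sample complexity. For example, take $a=1$, $b=n$ and $\eta\ge n$. The variance suggests that $n^3/\varepsilon^2$ samples suffice, but the bias forces $n^{7/2}/\varepsilon$ samples.

The proof writes the LSTD error exactly as a deterministic operator applied to a Neumann series in a random operator. The main difficulty is that the LQR features do not span the constant function. As a result the projected Bellman equation involves an oblique projection, whose norm can be of order $\sqrt n$. We show that the direction responsible for this norm decorrelates quickly along the trajectory, so the series converges as soon as $N$ exceeds $n^2$ mixing times, up to logarithms. The first two terms of the series give the two terms of \eqref{eq:rate}, in both the upper and the lower bound.

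\subsection{Related Work}

The analysis in~\cite{tu18} builds on the contraction argument of Lazaric et al.~\cite{lazaric12}, which costs a factor $1/(1-\gamma)$. Abbasi-Yadkori et al.~\cite{abbasi19} treat average-cost LQR by writing the temporal difference as a Lyapunov operator plus a martingale term. We use this decomposition as well. Their error bound retains the factor $\Tr(P_\infty)\norm{LP_\infty^{1/2}}$, where $L$ is the closed-loop matrix, and also depends on the size of the value matrix. Krauth et al.~\cite{krauth19} analyze the off-policy estimator LSTD-Q, with a burn-in that is quartic in the dimension and with polynomial factors in several stability parameters. The closest lower bound is in a later paper of Tu and Recht~\cite{tu19}, who bound the limiting risk of average-cost LSTD from below. Their formula is the average-cost counterpart of our leading term. It concerns the limit $N\to\infty$, so it says nothing about when that term takes over or about the second term of \eqref{eq:rate}. We know of no earlier matching finite-sample bounds for this problem.

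For general Markov chains, Mou et al.~\cite{mou21} prove instance-optimal bounds for averaged stochastic approximation with a burn-in proportional to dimension times mixing time, and Duan and Wainwright~\cite{duan22} study kernel LSTD along one path. The higher-order terms and sample size requirements of such results depend on the contraction gap of the fixed-point equation. Zhou and Tu~\cite{zhou26} obtain instance-optimal bounds for linear system identification by separating a leading martingale from a remainder, and our expansion is in the same spirit. Lemma~\ref{lem:energy} is a matrix form of the Dirichlet-form identity for temporal difference learning~\cite{liu21,ollivier18}. The subsampling in Section~\ref{sec:cov} is a variant of the blocking method~\cite{yu94}. The bias in Section~\ref{sec:lower} has the same origin as the classical $1/N$ bias of least squares in autoregressions~\cite{kendall54,nicholls88}. What we add is control of that bias uniformly in all the parameters, together with its amplification by the LSTD equations.

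\section{A Sample Covariance Bound for Quadratic Features}
\label{sec:cov}

This section contains the concentration results we need. We begin with notation. The letters $C,c$ denote positive universal constants that may change from line to line. We write $\norm{\cdot}$ for Euclidean and operator norms, $\norm{\cdot}_F$ and $\norm{\cdot}_*$ for the Frobenius and nuclear norms, and $\norm{\cdot}_{\HS}$ for the Hilbert--Schmidt norm of a linear map. The space $\Sym$ of symmetric matrices carries the trace inner product. Standard probabilistic facts are stated in Appendix~\ref{sec:app}. We use the equivalence of moments of Gaussian polynomials (Lemma~\ref{lem:poly}) without further comment.

Let $L\in\R^{n\times n}$ have spectral radius less than one, and let
\[
X_{k+1}=LX_k+W_k\:,\qquad X_0=0\:,\qquad W_k\sim\mathcal N(0,I)\ \text{independent}.
\]
Write $\E_k$ for conditional expectation given $\F_k:=\sigma(W_0,\dots,W_{k-1})$. The gramian $P_\infty$ solves $P_\infty=LP_\infty L^\T+I$. Fix $1\le a\le b$ with $aI\preceq P_\infty\preceq bI$; the choice $a=1$ is always valid. We work in whitened coordinates,
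\[
z_k:=P_\infty^{-1/2}X_k\:,\qquad T:=P_\infty^{-1/2}LP_\infty^{1/2}\:,\qquad \Omega:=P_\infty^{-1}=I-TT^\T\:.
\]
Then $z_{k+1}=Tz_k+\Omega^{1/2}W_k$, and $z_k$ has covariance $\Sigma_k=\sum_{t<k}T^t\Omega(T^t)^\T=I-T^k(T^k)^\T$. Define the mixing time
\[
\tau:=\min\{t\ge1:\norm{T^t}\le1/2\}\:.
\]
Since $\norm T^2\le1-1/b$ and $\norm{T^t}\le2^{-\lfloor t/\tau\rfloor}$, we have
\begin{align}
\tau\le3b\:,\qquad \sum_{t\ge0}\norm{T^t}\le2\tau\:,\qquad \tau\Tr(\Omega)\ge\Tr(\Sigma_\tau)\ge\tfrac34n\:. \label{eq:tau}
\end{align}

Let $\HH:=\R\oplus\Sym$, whose elements we treat as column vectors, and define
\[
\psi(z):=\big(1,\ (zz^\T-I)/\sqrt2\big)\in\HH\:,\qquad \psi_k:=\psi(z_k)\:.
\]
For $g\sim\mathcal N(0,I)$ we have $\E[\psi(g)\psi(g)^\T]=I$. For $v=(s,F)\in\HH$,
\begin{align}
\E\ip{v}{\psi_k}^2=\big(s+\ip{F}{\Sigma_k-I}/\sqrt2\big)^2+\norm{\Sigma_k^{1/2}F\Sigma_k^{1/2}}_F^2\le m_k^2\norm v^2\:, \label{eq:mk}
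\end{align}
where $m_k^2:=2+n\norm{T^k}$. If $N\ge n\tau$, then $\sum_{k=1}^Nm_k^2\le4N$ and $\sum_{k=1}^Nm_k\le2N$.

With $\Delta_k:=z_{k+1}z_{k+1}^\T-\E_k[z_{k+1}z_{k+1}^\T]$, the random objects of interest are
\[
\Gh:=\frac1N\sum_{k=1}^N\psi_k\psi_k^\T\:,\qquad D:=\Gh-I\:,\qquad \Xi(Y):=\frac1N\sum_{k=1}^N\psi_k\ip{\Delta_k}{Y}\quad(Y\in\Sym)\:.
\]
The size of the noise $\ip{\Delta_k}Y$ is governed by $\sigma(Y):=\norm{Y\Omega^{1/2}}_F$, because
\begin{align}
\begin{split}
\E_k\ip{\Delta_k}{Y}^2&=4\norm{\Omega^{1/2}YTz_k}^2+2\norm{\Omega^{1/2}Y\Omega^{1/2}}_F^2\:,\\
\sigma(Y)^2&=\norm{\Omega^{1/2}YT}_F^2+\norm{\Omega^{1/2}Y\Omega^{1/2}}_F^2\:.
\end{split}\label{eq:condvar}
\end{align}
Finally, for $\delta\in(0,1)$ put
\[
\ell:=\log(eN/\delta)\:,\qquad \beta:=\ell^2n\sqrt{\tau/N}\:.
\]

\begin{thm}
\label{thm:cov}
Suppose that $\beta\le1$. With probability at least $1-\delta$, all of the following hold:
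\begin{enumerate}[(a)]
\item $\norm D\le C\beta$;
\item $\norm{D\,(0,\Omega)}\le C\beta\Tr(\Omega)/\sqrt n$;
\item $\norm{\Xi(Y)}\le C\beta\tau^{-1/2}\sigma(Y)$ for every $Y\in\Sym$.
\end{enumerate}
\end{thm}

Part (a) alone would bound the left side of (b) by $C\beta\norm\Omega_F$, which can be $\sqrt n$ times larger. The gain arises because $\Omega$ puts its weight on the directions that mix fastest.

\begin{proof}
Choose $\Lambda=Cn\ell$ so that a centered Gaussian vector in $\R^n$ with covariance at most $I$ has squared norm above $\Lambda$ with probability at most $e^{-6\ell}$. Let $m:=\tau\lceil4\ell\rceil$, so that $\norm{T^m}\le N^{-2}$. For $k>m$ write
\[
z_k=T^mz_{k-m}+\Sigma_m^{1/2}g_k\:,
\]
where $g_k\sim\mathcal N(0,I)$ is a function of $W_{k-m},\dots,W_{k-1}$. The \emph{truncation event} is that $\norm{z_k}^2$, $\norm{g_k}^2$ and $\norm{W_k}^2$ are at most $\Lambda$ for all $k\le N$ at which they are defined. It has probability at least $1-\delta/4$. Each part below discards a further event of probability at most $\delta/4$. Since $n^2\le N$, the logarithms of all dimensions are $O(\ell)$.

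\emph{Part (a).} Let $G_k:=\psi(g_k)\psi(g_k)^\T\ind\{\norm{g_k}^2\le\Lambda\}$. Then $\norm{G_k}\le C\Lambda^2$, and Cauchy--Schwarz gives $\E G_k^2\preceq Cn^2I$ and $\norm{\E G_k-I}\le Ce^{-3\ell}$. On the truncation event $\norm{z_k-g_k}\le2\sqrt\Lambda/N^2$, so $\norm{\psi_k\psi_k^\T-G_k}\le C\Lambda^2/N^2$. Each term with $k\le m$ has norm at most $C\Lambda^2$. Hence
\[
\Big\lVert ND-\sum_{m<k\le N}(G_k-\E G_k)\Big\rVert\le Cm\Lambda^2\:.
\]
The $G_k$ in one residue class modulo $m$ are independent. By Lemma~\ref{lem:freedman}, a class with $N_j\ge1$ terms contributes at most $C(n\sqrt{N_j\ell}+\Lambda^2\ell)$, except with probability $\delta/(4N)$. Summing over the classes,
\[
\norm D\le C\big(n\sqrt{m\ell/N}+m\Lambda^2\ell/N\big)\le C(\beta+\beta^2)\le C\beta\:.
\]

\emph{Part (b).} Let $h(z):=\ip{\Omega}{zz^\T-I}$ and $f(z):=h(z)\psi(z)$. With $g\sim\mathcal N(0,I)$ independent of the trajectory,
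\[
\sqrt2\,D\,(0,\Omega)=\frac1N\sum_{k=1}^N\big(f(z_k)-\E f(g)\big)\:.
\]
The process $\bar z_k:=z_k+T^kg$ is stationary, with $\E[\bar z_{k+t}\bar z_k^\T]=T^t$. By Lemma~\ref{lem:wick},
\begin{align*}
\E\Big\lVert\frac1N\sum_{k=1}^N\big(f(\bar z_k)-\E f(g)\big)\Big\rVert^2
&\le\frac CN\sum_{t\ge0}\Big(n^2\Tr\big(\Omega T^t\Omega(T^t)^\T\big)+n\norm{T^t}^2\norm\Omega_F^2\Big)\\
&\le\frac CN\big(n^2\Tr(\Omega)+n\tau\Tr(\Omega)^2\big)\le\frac{Cn\tau}{N}\Tr(\Omega)^2\:.
\end{align*}
Here we used $\sum_{t\ge0}T^t\Omega(T^t)^\T=I$ and \eqref{eq:tau}.

To return to $z_k$, note that $h(\bar z_k)-h(z_k)=\ip{\Omega^{1/2}T^kg}{\Omega^{1/2}(\bar z_k+z_k)}$ has $L^4$ norm at most $C\norm{T^k}\Tr(\Omega)$. The $L^4$ norms of $h(z_k)$, $\psi(\bar z_k)$ and $\psi(\bar z_k)-\psi(z_k)$ are at most $C\Tr(\Omega)$, $Cn$ and $Cn\norm{T^k}$, respectively. Therefore
\[
\frac1N\sum_{k=1}^N\norm{f(\bar z_k)-f(z_k)}_{L^2}\le\frac{Cn\tau}N\Tr(\Omega)\le C\sqrt{\frac{n\tau}N}\Tr(\Omega)\:.
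\]
So $D\,(0,\Omega)$ has $L^2$ norm at most $C\sqrt{n\tau/N}\Tr(\Omega)$. It is a Gaussian polynomial of degree four, and (b) follows from Lemma~\ref{lem:poly}.

\emph{Part (c).} We have $\ip{\Delta_k}Y=\ip{H_k}{Y\Omega^{1/2}}$, where
\[
H_k:=2Tz_kW_k^\T+\Omega^{1/2}(W_kW_k^\T-I)\:.
\]
It therefore suffices to show that $\norm{\sum_k\psi_k\,\mathrm{vec}(H_k)^\T}\le Cn\ell^2\sqrt N$. For $U\in\R^{n\times n}$,
\[
\E_kH_k=0\:,\qquad \E_k\ip{H_k}U^2\le4\norm{U^\T Tz_k}^2+2\norm U_F^2\:,\qquad \E_k\norm{H_k}_F^2\le4n\norm{z_k}^2+2n^2\:.
\]
Define the truncated martingale differences
\[
H_k':=\ind\{\norm{z_k}^2\le\Lambda\}\Big(H_k\ind\{\norm{W_k}^2\le\Lambda\}-\E_k\big[H_k\ind\{\norm{W_k}^2\le\Lambda\}\big]\Big)\:.
\]
The increments $\psi_k\,\mathrm{vec}(H_k')^\T$ have norm at most $C\Lambda^2$. On the truncation event, Cauchy--Schwarz gives $\norm{H_k'-H_k}_F\le C\Lambda e^{-3\ell}$, so replacing $H_k$ by $H_k'$ changes the sum by at most $C\Lambda^2$.

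When (a) holds we have $\norm\Gh\le C$. Applying $D$ to $(1,0)$ also gives $\norm{\sum_kz_kz_k^\T}\le CN$. The two predictable variations then satisfy
\[
\Big\lVert\sum_k\E_k\norm{H_k'}_F^2\,\psi_k\psi_k^\T\Big\rVert\le Cn\Lambda N\:,\qquad
\sup_{\norm U_F=1}\sum_k\norm{\psi_k}^2\,\E_k\ip{H_k'}U^2\le C\Lambda^2N\:.
\]
Lemma~\ref{lem:freedman} bounds the sum by $C(\Lambda\sqrt{N\ell}+\Lambda^2\ell)$. This is at most $Cn\ell^2\sqrt N$ because $n\ell^2\le\sqrt N$.
\end{proof}

For a fixed $Y$ we also need the second moment of $\Xi(Y)$, from both sides.

\begin{lem}
\label{lem:second}
Suppose that $N\ge4n\tau$. For every fixed $Y\in\Sym$ and every fixed linear map $\cM$ from $\HH$ to a Euclidean space,
\[
c\,\frac{\norm\cM_{\HS}^2\,\sigma(Y)^2}{N}\le\E\norm{\cM\,\Xi(Y)}^2\le C\,\frac{\norm\cM_{\HS}^2\,\sigma(Y)^2}{N}\:.
\]
\end{lem}

\begin{proof}
Let $q_k:=\E_k\ip{\Delta_k}Y^2$. Martingale differences are orthogonal, so the middle term equals $N^{-2}\sum_k\E[\norm{\cM\psi_k}^2q_k]$. By \eqref{eq:condvar}, $q_k$ is a nonnegative constant plus a sum of squares of linear forms in $z_k$. Lemma~\ref{lem:product} then shows that the $k$-th summand is within constant factors of $\E\norm{\cM\psi_k}^2\cdot\E q_k$.

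The upper bound follows from \eqref{eq:mk} and $\E q_k\le4\sigma(Y)^2$. For $k\ge N/2$ we have $\norm{\Sigma_k-I}_F\le\sqrt n\,2^{-4n}\le1/4$. For these $k$, the identity in \eqref{eq:mk} gives $\E\ip v{\psi_k}^2\ge\norm v^2/2$, and \eqref{eq:condvar} gives $\E q_k\ge2\sigma(Y)^2$. This proves the lower bound.
\end{proof}

\section{Stability of the Projected Bellman Equation}
\label{sec:stab}

We next study the deterministic operator that turns sampling noise into estimation error. Fix $\gamma\in(0,1)$, let $\eta=\gamma/(1-\gamma)$, and define
\[
\cL(Y):=Y-\gamma T^\T YT\:,\qquad J:=I+\eta\Omega\:,\qquad \Theta:=(1-\gamma)J=I-\gamma TT^\T\:.
\]
The inverse of $\cL$ on $\Sym$ is $\cL^{-1}(F)=\sum_{t\ge0}\gamma^t(T^t)^\T FT^t$. In $\HH$, let
\[
u:=(1,-I/\sqrt2)\:,\qquad w:=(1,-J/\sqrt2)\:,\qquad \iota(Y):=(\Tr(Y),\sqrt2\,Y)\:.
\]
Then $\ip{\iota(Y)}{\psi(z)}=z^\T Yz$, and $\iota$ is a bijection from $\Sym$ onto $u^\perp$. Also $\norm u^2\le2n$ and $\ip uw=1+\Tr(J)/2$.

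In Section~\ref{sec:lstd}, expected temporal differences will lie in $u^\perp$, while the LSTD features will span $w^\perp$. The relevant projection is thus the one onto $u^\perp$ along $w$,
\[
\cR y:=y-\frac{\ip uy}{\ip uw}\,w\:.
\]
Define $\cK:=\cL^{-1}\iota^{-1}\cR$, and let $\cS$ be the same map in the original coordinates. Explicitly, for $y=(s,F)$,
\begin{align}
\cK y=\cL^{-1}\left(\frac F{\sqrt2}+\frac{\ip uy}{2+\Tr(J)}\,J\right),\qquad \cS y:=\Omega^{1/2}(\cK y)\,\Omega^{1/2}\:. \label{eq:S}
\end{align}
Both maps depend only on $L$ and $\gamma$. We control them through an energy inequality.

\begin{lem}
\label{lem:energy}
Every $Y\in\Sym$ satisfies $\norm{Y\Theta^{1/2}}_F^2\le2\ip Y{\cL(Y)}$.
\end{lem}

\begin{proof}
We have $\ip Y{T^\T YT}=\ip{TY}{YT}\le\frac12\norm{TY}_F^2+\frac12\norm{YT}_F^2\le\norm Y_F^2-\frac12\sigma(Y)^2$. Hence $\ip Y{\cL(Y)}\ge(1-\gamma)\norm Y_F^2+\frac\gamma2\sigma(Y)^2$. The claim follows from $\Theta=(1-\gamma)I+\gamma\Omega$.
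\end{proof}

\begin{prop}
\label{prop:S}
Let $\alpha:=1/(\gamma+(1-\gamma)a)$, and let $\chi$ be as in \eqref{eq:rate}. Then
\[
\sigma(\cK y)\le6\sqrt\tau\,\norm y\quad\text{for all }y\in\HH\:,\qquad \norm\cS_{\HS}\le2\alpha n\:,\qquad \norm\cS\le4\alpha\sqrt\chi\:.
\]
\end{prop}

\begin{proof}
Since $\Omega\preceq I/a$, we have $\Omega\preceq\alpha\Theta$, and $\alpha\le1$. Telescoping gives
\begin{align}
\sum_{t\ge0}\gamma^tT^t\Theta(T^t)^\T=I\:. \label{eq:tele}
\end{align}
Let $\tau_\gamma:=\sum_{t\ge0}\gamma^t\norm{T^t}^2$, so that $\tau_\gamma\le\min\{2\tau,(1-\gamma+\gamma/b)^{-1}\}$. Taking traces in \eqref{eq:tele} shows that $n\le\tau_\gamma\Tr(\Theta)$.

If $Y=\cL^{-1}(F)$, then $\norm Y_F\le\tau_\gamma\norm F_F$, and Lemma~\ref{lem:energy} gives $\norm{Y\Theta^{1/2}}_F\le\sqrt{2\tau_\gamma}\norm F_F$. If instead $Y=\cL^{-1}(\Theta)$, the lemma gives
\[
\norm{Y\Theta^{1/2}}_F^2\le2\ip Y\Theta\le2\norm{Y\Theta^{1/2}}_F\sqrt{\Tr(\Theta)}\:,
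\]
so that $\norm{Y\Theta^{1/2}}_F/\Tr(\Theta)\le2\sqrt{\tau_\gamma/n}$. Insert these two bounds in \eqref{eq:S}, using $J/\Tr(J)=\Theta/\Tr(\Theta)$ and $\abs{\ip uy}\le\sqrt{2n}\norm y$. The result is
\[
\sigma(\cK y)\le\sqrt\alpha\,\norm{(\cK y)\Theta^{1/2}}_F\le4\sqrt{\alpha\tau_\gamma}\,\norm y\:.
\]
This proves the first claim. It also gives
\begin{align}
\norm\cS^2\le\frac{16\alpha\tau_\gamma}a\le16\alpha^2\,\frac{1+\eta/a}{1+\eta/b}\:. \label{eq:Sop}
\end{align}

Next let $F\succeq0$. The matrix $\Omega^{1/2}\cL^{-1}(F)\Omega^{1/2}$ is positive semidefinite, and by \eqref{eq:tele} its trace is
\[
\Big\langle F,\sum_{t\ge0}\gamma^tT^t\Omega(T^t)^\T\Big\rangle\le\alpha\Tr(F)\:.
\]
Splitting a general $F$ into positive and negative parts gives $\norm{\Omega^{1/2}\cL^{-1}(F)\Omega^{1/2}}_F\le\alpha\norm F_*$. Therefore, for $y=(s,F)$,
\[
\norm{\cS y}_F\le\alpha\big(\norm F_*/\sqrt2+\abs{\ip uy}\big)\le\alpha\big(\abs s+\sqrt2\norm F_*\big)\:.
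\]
It follows that $\norm\cS\le\alpha\sqrt{1+2n}$, which together with \eqref{eq:Sop} proves the third claim. The squared nuclear norms of the standard orthonormal basis of $\Sym$ sum to $n^2$. Hence $\norm\cS_{\HS}^2\le\alpha^2(1+2n^2)$, which proves the second.
\end{proof}

\section{Least-Squares Temporal Difference Learning}
\label{sec:lstd}

We now turn to LQR, in the setting of~\cite{tu18}. The dynamics are $X_{k+1}=AX_k+BU_k+W_k$, and the stage cost is $x^\T Qx+u^\T Ru$ with $Q,R\succ0$. We use costs in place of rewards, which only changes a sign. The policy $U_k=KX_k$ is assumed to make $L=A+BK$ stable, so the trajectory is that of Section~\ref{sec:cov}. With $M:=Q+K^\T RK$, the discounted cost from state $x$ is $\ip{\phi(x)}{P_\pi}$, where
\[
\phi(x):=xx^\T+\eta I\:,\qquad P_\pi=M+\gamma L^\T P_\pi L\:.
\]
The LSTD estimator $\Ph$ is the solution $V\in\Sym$ of the square linear system
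\begin{align}
\sum_{k=1}^N\phi(X_k)\Big(\ip{\phi(X_k)-\gamma\phi(X_{k+1})}V-X_k^\T MX_k\Big)=0\:. \label{eq:lstd}
\end{align}
If the system is singular, $\Ph$ is defined by the pseudo-inverse. Our main result is the following.

\begin{thm}
\label{thm:main}
Fix $\gamma,\delta\in(0,1)$. Let $\ell=\log(eN/\delta)$ and $\beta=\ell^2n\sqrt{\tau/N}$, and suppose that
\begin{align}
N\ge Cn^2\tau\,\ell^4\:. \label{eq:burnin}
\end{align}
With probability at least $1-\delta$, the system \eqref{eq:lstd} is nonsingular and
\begin{align}
\norm{\Ph-P_\pi}_F\le C\log^2(e/\delta)\,\frac{\gamma\,\norm{P_\infty^{1/2}P_\pi}_F}{\sqrt N}\,\big(\norm\cS_{\HS}+n\beta\norm\cS\big)\:, \label{eq:instance}
\end{align}
where $\cS$ is defined in \eqref{eq:S}. In particular, if $I\preceq aI\preceq P_\infty\preceq bI$ and $\chi$ is as in \eqref{eq:rate}, then
\begin{align}
\frac{\norm{\Ph-P_\pi}_F}{\norm{P_\pi}_F}\le C\log^2(e/\delta)\,\frac\eta{\eta+a}\left(\sqrt{\frac{n^2b}N}+\ell^2\,\frac{n^2\sqrt{\chi b\tau}}N\right). \label{eq:worst}
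\end{align}
\end{thm}

We discuss the statement before proving it. Since $\tau\le3b$, the bound \eqref{eq:worst} gives the upper half of \eqref{eq:rate}. The condition \eqref{eq:burnin} does not involve $\gamma$, and the right side of \eqref{eq:worst} is bounded uniformly in $\gamma$. Some condition of order $n^2$ is unavoidable, because \eqref{eq:lstd} has $n(n+1)/2$ unknowns and rank at most $N$.

Up to logarithmic factors, the theorem implies \eqref{eq:old} on every instance. To see this, let $a$ and $b$ be the extreme eigenvalues of $P_\infty$. If $\norm{L^t}\le\Gamma\rho^t$ for all $t$, then $\tau\le\lceil\log(2\Gamma\sqrt b)/(1-\rho)\rceil$. Also $n\le\Tr(P_\infty)/a$, so the burn-in of \eqref{eq:old} implies ours. Since $\chi\le1+\eta/a$ and $\beta\le1$, the bound \eqref{eq:worst} is always
\[
\widetilde O\left(\frac{\eta\,n\sqrt b}{\sqrt{a(a+\eta)N}}\right).
\]
Even this weakened form is smaller than \eqref{eq:old} by a factor of at least $\sqrt{1+\eta/a}\,\Tr(P_\infty)/(na)$.

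The proof rests on an exact formula for the error. Define
\[
Y_\pi:=P_\infty^{1/2}P_\pi P_\infty^{1/2}\:,\qquad \xi:=\Xi(Y_\pi)\:,\qquad \cE:=\gamma\,\Xi\circ\cK-D\cR\:.
\]
Here $\xi\in\HH$, $\cE$ is a random linear operator on $\HH$, and $\sigma(Y_\pi)=\norm{P_\infty^{1/2}P_\pi}_F$. The arguments below hold for any symmetric $M$.

\begin{lem}
\label{lem:exact}
If $\norm\cE<1$, then \eqref{eq:lstd} is nonsingular and
\[
\Ph-P_\pi=\gamma\,\cS(I-\cE)^{-1}\xi\:.
\]
\end{lem}

\begin{proof}
Let $V$ solve \eqref{eq:lstd}. Put $Y:=P_\infty^{1/2}VP_\infty^{1/2}$ and $Z:=Y-Y_\pi$. We have
\[
\E_k[z_{k+1}^\T Yz_{k+1}]=z_k^\T T^\T YTz_k+\Tr(V)\:,\qquad X_k^\T MX_k=z_k^\T\cL(Y_\pi)z_k\:.
\]
Since $(1-\gamma)\eta=\gamma$, the trace terms cancel, and the scalar in parentheses in \eqref{eq:lstd} equals
\[
e_k:=z_k^\T\cL(Z)z_k-\gamma\ip{\Delta_k}{Y_\pi+Z}\:.
\]
The matrix $\Omega^{1/2}\phi(X_k)\Omega^{1/2}=z_kz_k^\T-I+J$ is the image of $\psi_k$ under the map $(s,F)\mapsto sJ+\sqrt2F$, whose kernel is $\R w$. Thus \eqref{eq:lstd} says that $N^{-1}\sum_k\psi_ke_k\in\R w$. Now
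\[
\frac1N\sum_{k=1}^N\psi_ke_k=\iota(\cL(Z))-y\:,\qquad y:=\gamma\xi+\gamma\,\Xi(Z)-D\,\iota(\cL(Z))\:.
\]
Applying $\cR$ gives $\iota(\cL(Z))=\cR y$, that is, $Z=\cK y$. Substituting this into the definition of $y$ gives $y=\gamma\xi+\cE y$. Hence $V-P_\pi=\cS y=\gamma\,\cS(I-\cE)^{-1}\xi$.

The operator $\cE$ does not depend on $M$. Taking $M=0$ shows that the homogeneous system has only the zero solution, so \eqref{eq:lstd} is nonsingular.
\end{proof}

\begin{lem}
\label{lem:E}
On the event of Theorem~\ref{thm:cov}, $\norm\cE\le C\beta$ for every $\gamma\in(0,1)$.
\end{lem}

\begin{proof}
Part (c) and Proposition~\ref{prop:S} give $\norm{\Xi(\cK y)}\le C\beta\norm y$. Since $w=u-\frac\eta{\sqrt2}(0,\Omega)$, parts (a) and (b) give
\[
\norm{Dw}\le C\beta\,\frac{n+\eta\Tr(\Omega)}{\sqrt n}=C\beta\,\frac{\Tr(J)}{\sqrt n}\:.
\]
Therefore $\norm{D\cR}\le\norm D+\norm{Dw}\norm u/\ip uw\le C\beta$.
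\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:cov} with $\delta/2$ in place of $\delta$, which changes $\beta$ by at most a constant factor. By Lemma~\ref{lem:E} and \eqref{eq:burnin}, on the resulting event $\norm\cE\le C\beta\le1/2$. Lemma~\ref{lem:exact} then gives
\begin{align}
\Ph-P_\pi=\gamma\,\cS\xi+\gamma\,\cS\xi'\:,\qquad \norm{\xi'}\le C\beta\norm\xi\:, \label{eq:first}
\end{align}
where $\xi'=\cE(I-\cE)^{-1}\xi$. The vector $\xi$ is a Gaussian polynomial of degree four. By Lemmas~\ref{lem:second} and~\ref{lem:poly}, with probability at least $1-\delta/2$,
\[
\norm{\cS\xi}_F\le C\log^2(e/\delta)\frac{\norm\cS_{\HS}\,\sigma(Y_\pi)}{\sqrt N}\:,\qquad
\norm\xi\le C\log^2(e/\delta)\frac{n\,\sigma(Y_\pi)}{\sqrt N}\:.
\]
This proves \eqref{eq:instance}. The bound \eqref{eq:worst} follows from Proposition~\ref{prop:S}, the inequality $\sigma(Y_\pi)\le\sqrt b\norm{P_\pi}_F$, and the identity $\gamma\alpha=\eta/(\eta+a)$.
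\end{proof}

\section{Lower Bounds}
\label{sec:lower}

We now show that LSTD incurs both terms of \eqref{eq:rate}, for every discount factor and every range of the gramian's spectrum.

\begin{thm}
\label{thm:lower}
Let $n\ge3$, $1\le a\le b$, $\gamma\in(0,1)$ and $N\ge Cn^2b\log^8(eN)$. There is an LQR instance with diagonal $L$ and $aI\preceq P_\infty\preceq bI$ on which, with probability at least $0.9$,
\[
\frac{\norm{\Ph-P_\pi}_F}{\norm{P_\pi}_F}\ge c\,\frac\eta{\eta+a}\left(\sqrt{\frac{n^2b}N}+\sqrt\chi\,\frac{n^2b}N\right).
\]
\end{thm}

To restate the two theorems in terms of samples, let $N_\star(\varepsilon)$ be the least $N_0$ with the following property. For every $N\ge N_0$ and every instance with $aI\preceq P_\infty\preceq bI$, the relative error of LSTD is at most $\varepsilon$ with probability at least $0.9$.

\begin{cor}
\label{cor:complexity}
Let $n\ge3$, and put $\bar\varepsilon:=(1+a/\eta)\varepsilon$ and $\bar N:=n^2b\,(\bar\varepsilon^{-2}+\sqrt\chi\,\bar\varepsilon^{-1})$. If $\bar\varepsilon\le1$, then $N_\star(\varepsilon)\le C\bar N\log^4(nb/\bar\varepsilon)$. If $\bar\varepsilon\le c/\log^4(nb)$, then also $N_\star(\varepsilon)\ge c\bar N$.
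\end{cor}

\begin{proof}
We have $\bar N\ge n^2b\ge n^2\tau/3$. So every $N\ge C\bar N\log^4(nb/\bar\varepsilon)$ satisfies \eqref{eq:burnin} with $\delta=0.1$, and makes the right side of \eqref{eq:worst} at most $\varepsilon$. For the lower bound take $N=\lfloor c_1\bar N\rfloor$, with $c_1$ small enough that the bound in Theorem~\ref{thm:lower} exceeds $\varepsilon$. If $\bar\varepsilon\log^4(nb)$ is below a small enough constant, this $N$ satisfies the hypothesis of that theorem.
\end{proof}

For $a=1$ we have $\bar\varepsilon=\varepsilon/\gamma$, and $\chi$ is within a factor two of $\min\{n,b,1/(1-\gamma)\}$. This gives the formula in the abstract.

The rest of the section proves Theorem~\ref{thm:lower}. It suffices to attain each of the two terms on some instance. For $1\le r<n$, let $\Pi_1$ project onto the first $r$ coordinates and let $\Pi_2=I-\Pi_1$. With $\lambda:=\sqrt{1-1/b}$, take $B=0$, $K=0$ and
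\begin{align}
A=L=\sqrt{1-1/a}\;\Pi_1+\lambda\,\Pi_2\:,\qquad Q=M=(1-\gamma\lambda^2)\,\Pi_2\:. \label{eq:inst}
\end{align}
Then $P_\infty=a\Pi_1+b\Pi_2$, $T=L$, $P_\pi=\Pi_2$ and $\sigma(Y_\pi)^2=b(n-r)$. The map $F\mapsto\Omega^{1/2}\cL^{-1}(F)\Omega^{1/2}$ acts entrywise, and it multiplies the leading $r\times r$ block by $\alpha$.

This $Q$ is singular, but that causes no loss. We prove the bounds for \eqref{eq:inst} with probability $0.95$. Both $\Ph$ and $P_\pi$ are linear in $Q$, and the trajectory does not depend on $Q$. So, with half the constant, the bounds hold with probability $0.9$ after adding a small enough multiple of $I$ to $Q$.

From now on $\delta=0.01$. Since $\tau\le3b$, the hypothesis of Theorem~\ref{thm:lower} implies \eqref{eq:burnin}, and it makes $\beta$ smaller than any prescribed constant.

\subsection{The variance term}

The next proposition applies to every instance. With $\cP$ the identity, it shows that at fixed confidence the leading term of \eqref{eq:instance} is sharp up to a universal constant.

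\begin{prop}
\label{prop:var}
Let $\cP$ be an orthogonal projection on $\Sym$. Suppose that \eqref{eq:burnin} holds with $\delta=0.01$ and that $n\beta\norm{\cP\cS}\le c\norm{\cP\cS}_{\HS}$. Then, with probability at least $0.95$,
\[
\norm{\Ph-P_\pi}_F\ge c\,\gamma\,\norm{P_\infty^{1/2}P_\pi}_F\,\norm{\cP\cS}_{\HS}/\sqrt N\:.
\]
\end{prop}

\begin{proof}
By Lemmas~\ref{lem:second} and~\ref{lem:poly}, each of the inequalities
\[
\norm{\cP\cS\xi}_F\ge c\norm{\cP\cS}_{\HS}\,\sigma(Y_\pi)/\sqrt N\:,\qquad \norm\xi\le Cn\,\sigma(Y_\pi)/\sqrt N
\]
holds with probability at least $0.99$, and so does \eqref{eq:first}. Apply $\cP$ to \eqref{eq:first}. By hypothesis, the second term has at most half the norm of the first.
\end{proof}

Take $r=n-1$ in \eqref{eq:inst}, and let $\cP$ keep only the off-diagonal entries of the leading $r\times r$ block. Since $J$ is diagonal, $\cP\cS(s,F)=\alpha\,\cP F/\sqrt2$. The rank of $\cP$ is $r(r-1)/2\ge n^2/9$, so the proposition applies. It gives relative error at least $c\gamma\alpha n\sqrt{b/N}$, which is the first term of Theorem~\ref{thm:lower}.

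\subsection{The bias term}

Since $n^2b\le N$, the second term is at most $\sqrt\chi$ times the first. We may therefore assume that $\chi$ exceeds a large universal constant. Then so do $n$ and $b$, as both are at least $\chi$. In \eqref{eq:inst} take
\[
r:=\lceil n/\chi\rceil\le2n/\chi\le n/2\:.
\]
By the definition of $\chi$ we have $r(1+\eta/a)\ge n(1+\eta/b)$. Hence
\[
\theta:=\frac{r(1+\eta/a)}{2+\Tr(J)}\in[1/3,1]\:.
\]
We measure the error by its trace on the first block. By \eqref{eq:S},
\begin{align}
\ip{\Pi_1}{\cS y}=\alpha\ip vy\:,\qquad v:=\Big(\theta,\ \frac{(1-\theta)\Pi_1-\theta\Pi_2}{\sqrt2}\Big)\:,\qquad \norm v^2\le n\:. \label{eq:v}
\end{align}
The component $-\theta\Pi_2$ is what matters. Through it, a bias spread over the $n-r$ slow coordinates is transferred to the $r$ fast ones.

\begin{lem}
\label{lem:bias}
On this instance, $\E\ip v{\cE\xi}\ge c\,n^3b/N$.
\end{lem}

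\begin{proof}
Put
\[
p_j:=\ip v{\psi_j}\:,\qquad \kappa_{jk}:=\ip{\psi_j}{\cR\psi_k}\:,\qquad d_k:=\ip{\Delta_k}{Y_\pi}=\norm{\Pi_2X_{k+1}}^2-\E_k\norm{\Pi_2X_{k+1}}^2\:.
\]
By \eqref{eq:mk} and \eqref{eq:condvar},
\begin{align}
\norm{p_j}_{L^4}\le Cm_j\sqrt n\:,\qquad \E d_k^2=(n-r)\big(4\lambda^2b(1-\lambda^{2k})+2\big)\le4nb\:. \label{eq:pd}
\end{align}
Since $\E\xi=0$, we may replace $D$ by $\Gh$ in $\E\ip v{\cE\xi}$. This gives
\begin{align}
N^2\,\E\ip v{\cE\xi}=\gamma\sum_{j,k}\E\big[p_j\ip{\Delta_j}{\cK\psi_k}d_k\big]-\sum_{j,k}\E[p_j\kappa_{jk}d_k]\:. \label{eq:twosums}
\end{align}

\emph{The first sum.} The terms with $j\ne k$ vanish upon conditioning on $\F_{\max\{j,k\}}$. By \eqref{eq:condvar} and Proposition~\ref{prop:S},
\[
\E\ip{\Delta_k}{\cK\psi_k}^2\le\E\big[(4\norm{z_k}^2+2)\,36\tau\norm{\psi_k}^2\big]\le Cn^3b\:.
\]
By H\"older's inequality and \eqref{eq:pd}, the first sum is at most $CNn^{5/2}b$ in absolute value.

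\emph{Reduction of the second sum.} Only the terms with $t:=j-k\ge1$ survive conditioning on $\F_k$. We have
\[
\kappa_{jk}=1+\tfrac12\big((z_j^\T z_k)^2-\norm{z_j}^2-\norm{z_k}^2+n\big)-\frac{\ip{\psi_j}w}{\ip uw}\ip u{\psi_k}\:.
\]
Here $\ip{\psi_j}w=\ip uw-\frac12z_j^\T Jz_j$ has $L^8$ norm at most $C\ip uw$, and $\ip u{\psi_k}$ has $L^8$ norm at most $Cn$. The variable $z_j^\T z_k$ has mean $\mu_{jk}:=\Tr(T^t\Sigma_k)\in[0,n]$ and variance at most $2n$. Consequently
\[
\kappa_{jk}=\tfrac12\mu_{jk}^2+\tilde\kappa_{jk}\:,\qquad \norm{\tilde\kappa_{jk}}_{L^4}\le Cn^{3/2}\:.
\]

To bound the contribution of $\tilde\kappa_{jk}$, condition on $z_k$. Then $p_j\tilde\kappa_{jk}$ is a function of $z_j$, and $d_k$ is a centered function of $\Pi_2W_k$. Given $z_k$, the largest correlation between linear forms of these two Gaussian vectors is
\[
\varrho_t=\lambda^{t-1}\Big(\sum_{i=0}^{t-1}\lambda^{2i}\Big)^{-1/2}.
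\]
We have $\varrho_t\le t^{-1/2}$ for all $t$, and $\varrho_t\le\lambda^{t-1}\sqrt{2/b}$ for $t\ge b$. As $1/(1-\lambda)\le2b$, it follows that $\sum_t\varrho_t\le C\sqrt b$. Lemma~\ref{lem:gebelein}, Cauchy--Schwarz and \eqref{eq:pd} now give
\[
\sum_{k<j}\abs{\E[p_j\tilde\kappa_{jk}d_k]}\le\sum_{k<j}\varrho_{j-k}\norm{p_j}_{L^4}\norm{\tilde\kappa_{jk}}_{L^4}\norm{d_k}_{L^2}\le CNn^{5/2}b\:.
\]

\emph{The main term.} The two coordinate blocks evolve independently, so only the part $-\frac\theta2\norm{\Pi_2z_j}^2$ of $p_j$ is correlated with $d_k$. Moreover $\E_{k+1}\norm{\Pi_2z_j}^2$ equals $\lambda^{2(t-1)}\norm{\Pi_2X_{k+1}}^2/b$ plus a constant. Therefore
\[
-\E[p_jd_k]=\frac\theta{2b}\,\lambda^{2(t-1)}\,\E d_k^2\ge0\:.
\]
Consider the pairs with $b\le k\le N/2$ and $1\le t\le b$, of which there are at least $cNb$. For these pairs $\lambda^t\ge1/2$ and $1-\lambda^{2k}\ge1/2$. Hence $-\E[p_jd_k]\ge cn$ and $\mu_{jk}\ge(n-r)\lambda^t(1-\lambda^{2k})\ge n/8$. All other pairs contribute with the same sign, so
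\[
-\sum_{k<j}\tfrac12\mu_{jk}^2\,\E[p_jd_k]\ge cNn^3b\:.
\]
Altogether, \eqref{eq:twosums} is at least $cNn^3b-CNn^{5/2}b$. The lemma follows because $n$ exceeds a large constant.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:lower}. The variable $\zeta:=\ip v{\xi+\cE\xi}$ is a Gaussian polynomial of degree at most eight, and $\norm\zeta_{L^2}\ge\E\zeta\ge cn^3b/N$ by Lemma~\ref{lem:bias}. By Lemmas~\ref{lem:poly}, \ref{lem:second} and~\ref{lem:E}, with probability at least $0.95$ we have
\[
\abs\zeta\ge c\,n^3b/N\:,\qquad \norm\xi\le Cn\sqrt{nb/N}\:,\qquad \norm\cE\le C\beta\le1/2\:.
\]
On this event the rest of the Neumann series satisfies
\[
\abs{\ip v{\cE^2(I-\cE)^{-1}\xi}}\le C\sqrt n\,\beta^2\,n\sqrt{\frac{nb}N}\le C\,\frac{n^3b}N\cdot\ell^4\sqrt{\frac{n^2b}N}\le\frac{\abs\zeta}2\:,
\]
where the last step uses $N\ge Cn^2b\log^8(eN)$. Lemma~\ref{lem:exact} and \eqref{eq:v} give $\abs{\ip{\Pi_1}{\Ph-P_\pi}}\ge c\gamma\alpha n^3b/N$. Finally, $\norm{\Pi_1}_F\norm{P_\pi}_F\le\sqrt{rn}\le n\sqrt{2/\chi}$, and so
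\[
\frac{\norm{\Ph-P_\pi}_F}{\norm{P_\pi}_F}\ge c\,\gamma\alpha\sqrt\chi\,\frac{n^2b}N\:.
\]
This is the second term of Theorem~\ref{thm:lower}. \qed

\section{Conclusion}

We determined the worst-case error of LSTD on discounted LQR as a function of the dimension, the discount factor, the extreme eigenvalues of the gramian and the trajectory length. The error is the sum of a variance term and a bias term, and neither diverges as the horizon grows. Several questions remain.

\paragraph{Short trajectories.}
Our upper bound needs about $n^2$ mixing times. When $a=O(\eta)$ this costs only logarithms in the worst case, since \eqref{eq:rate} is at least a constant at $N=n^2b$. When $a\gg\eta$, every mode is slow compared with the horizon, and LSTD may be accurate before the system mixes. We do not treat this regime, nor closed loops that are stable only after discounting.

\paragraph{Logarithmic factors.}
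At fixed confidence our variance term is sharp up to a constant. The bias term and the burn-in carry powers of $\log N$, and we have not optimized the dependence on $\log(1/\delta)$.

\paragraph{Other estimators.}
Theorem~\ref{thm:lower} is specific to LSTD and is not a minimax bound. It would be useful to know whether a bias correction, such as a jackknife, removes the second term of \eqref{eq:rate} throughout the range where it dominates.

{\small
\begin{thebibliography}{99}

\bibitem{abbasi19}
Y.~Abbasi-Yadkori, N.~Lazi\'c, and C.~Szepesv\'ari.
Model-free linear quadratic control via reduction to expert prediction.
In \emph{AISTATS}, 2019. arXiv:1804.06021.

\bibitem{bradtke96}
S.~J. Bradtke and A.~G. Barto.
Linear least-squares algorithms for temporal difference learning.
\emph{Machine Learning}, 22, 1996.

\bibitem{carbery01}
A.~Carbery and J.~Wright.
Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$.
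\emph{Mathematical Research Letters}, 8, 2001.

\bibitem{duan22}
Y.~Duan and M.~J. Wainwright.
Policy evaluation from a single path: Multi-step methods, mixing and mis-specification.
arXiv:2211.03899, 2022.

\bibitem{janson97}
S.~Janson.
\emph{Gaussian Hilbert Spaces}.
Cambridge University Press, 1997.

\bibitem{kendall54}
M.~G. Kendall.
Note on bias in the estimation of autocorrelation.
\emph{Biometrika}, 41, 1954.

\bibitem{krauth19}
K.~Krauth, S.~Tu, and B.~Recht.
Finite-time analysis of approximate policy iteration for the linear quadratic regulator.
In \emph{NeurIPS}, 2019. arXiv:1905.12842.

\bibitem{lazaric12}
A.~Lazaric, M.~Ghavamzadeh, and R.~Munos.
Finite-sample analysis of least-squares policy iteration.
\emph{Journal of Machine Learning Research}, 13, 2012.

\bibitem{liu21}
R.~Liu and A.~Olshevsky.
Temporal difference learning as gradient splitting.
In \emph{ICML}, 2021.

\bibitem{mou21}
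W.~Mou, A.~Pananjady, M.~J. Wainwright, and P.~L. Bartlett.
Optimal and instance-dependent guarantees for Markovian linear stochastic approximation.
arXiv:2112.12770, 2021.

\bibitem{nicholls88}
D.~F. Nicholls and A.~L. Pope.
Bias in the estimation of multivariate autoregressions.
\emph{Australian Journal of Statistics}, 30A, 1988.

\bibitem{ollivier18}
Y.~Ollivier.
Approximate temporal difference learning is a gradient descent for reversible policies.
arXiv preprint, 2018.

\bibitem{tropp11}
J.~A. Tropp.
Freedman's inequality for matrix martingales.
\emph{Electronic Communications in Probability}, 16, 2011.

\bibitem{tu18}
S.~Tu and B.~Recht.
Least-squares temporal difference learning for the linear quadratic regulator.
In \emph{ICML}, 2018. arXiv:1712.08642.

\bibitem{tu19}
S.~Tu and B.~Recht.
The gap between model-based and model-free methods on the linear quadratic regulator: An asymptotic viewpoint.
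In \emph{COLT}, 2019. arXiv:1812.03565.

\bibitem{yu94}
B.~Yu.
Rates of convergence for empirical processes of stationary mixing sequences.
\emph{Annals of Probability}, 22, 1994.

\bibitem{zhou26}
Y.~Zhou and S.~Tu.
CLT-optimal parameter error bounds for linear system identification.
arXiv:2604.21270, 2026.

\end{thebibliography}
}

\appendix
\section{Gaussian and Martingale Lemmas}
\label{sec:app}

We first state three known results.

\begin{lem}[Hypercontractivity~\cite{janson97} and anti-concentration~\cite{carbery01}]
\label{lem:poly}
Let $f$ be a polynomial of degree at most $d\le8$ in a Gaussian vector, with values in a Euclidean space. Then $\norm f_{L^q}\le(q-1)^{d/2}\norm f_{L^2}$ for $q\ge2$, and for $\delta\in(0,1)$,
\[
\Pr\big\{\norm f\le C\log^{d/2}(e/\delta)\norm f_{L^2}\big\}\ge1-\delta\:,\qquad \Pr\big\{\norm f\ge c\norm f_{L^2}\big\}\ge0.99\:.
\]
\end{lem}

The vector-valued moment bound follows from the scalar one by the triangle inequality in $L^{q/2}$, and the upper tail then follows from Markov's inequality. The last claim is the Carbery--Wright inequality applied to the scalar polynomial $\norm f^2$.

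\begin{lem}[Gebelein's inequality; see {\cite[Chapter 10]{janson97}}]
\label{lem:gebelein}
Let $(x,x')$ be jointly Gaussian vectors, and let $\varrho$ be the largest correlation between a linear form in $x$ and a linear form in $x'$. For square-integrable $f,f'$ with $\E f'(x')=0$,
\[
\abs{\E[f(x)f'(x')]}\le\varrho\,\norm{f(x)}_{L^2}\norm{f'(x')}_{L^2}\:.
\]
\end{lem}

\begin{lem}[Corollary 1.3 of Tropp~\cite{tropp11}]
\label{lem:freedman}
Let $Y_k$ be a finite martingale difference sequence of $d_1\times d_2$ matrices with $\norm{Y_k}\le\varsigma$, and let $\E_k$ condition on the past of $Y_k$. Fix $\nu,t>0$. Outside an event of probability at most $(d_1+d_2)e^{-t}$,
\[
\max\Big\{\Big\lVert\sum_k\E_kY_kY_k^\T\Big\rVert,\Big\lVert\sum_k\E_kY_k^\T Y_k\Big\rVert\Big\}\le\nu
\quad\text{implies}\quad
\Big\lVert\sum_kY_k\Big\rVert\le C(\sqrt{\nu t}+\varsigma t)\:.
\]
\end{lem}

The remaining two lemmas are moment computations.

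\begin{lem}
\label{lem:product}
Let $z$ be a centered Gaussian vector, $p$ a polynomial of degree at most two, and $l$ a linear form. Then $\E[p(z)^2l(z)^2]$ is within universal constant factors of $\E[p(z)^2]\,\E[l(z)^2]$.
\end{lem}

\begin{proof}
We may assume that $g:=l(z)$ is standard normal. Condition on the component of $z$ that is independent of $g$, so that $p$ becomes a polynomial of degree at most two in $g$. On this three-dimensional space, $p\mapsto\E[p(g)^2g^2]$ and $p\mapsto\E[p(g)^2]$ are two fixed positive definite quadratic forms. They are therefore equivalent.
\end{proof}

\begin{lem}
\label{lem:wick}
Let $z,z'$ be jointly Gaussian with $\mathcal N(0,I_n)$ marginals and $\E[z'z^\T]=S$. Write $h_F(z):=\ip F{zz^\T-I}$, and let $f:=h_\Omega\,\psi$ with $\Omega\succeq0$. Then
\[
\big\lvert\E\ip{f(z)-\E f(z)}{f(z')-\E f(z')}\big\rvert\le Cn^2\Tr(\Omega S\Omega S^\T)+Cn\norm S^2\norm\Omega_F^2\:.
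\]
\end{lem}

\begin{proof}
A prime denotes evaluation at $z'$. Note that $\norm S\le1$ and $\E[h_Fh_G']=2\Tr(FS^\T GS)$. The constant coordinate of $\psi$ contributes $2\Tr(\Omega S\Omega S^\T)$. The other coordinates contribute half the sum, over an orthonormal basis $\{e\}$ of $\Sym$, of
\[
\mathrm{Cov}(h_\Omega h_e,\,h_\Omega'h_e')=\E[h_\Omega h_\Omega']\,\E[h_eh_e']+\E[h_\Omega h_e']\,\E[h_eh_\Omega']+\mathrm{cum}(h_\Omega,h_e,h_\Omega',h_e')\:.
\]
In absolute value, the first terms sum to at most $4n^2\Tr(\Omega S\Omega S^\T)$. The second terms sum to $4\ip{S\Omega S^\T}{S^\T\Omega S}$, which is at most $4\norm S^4\norm\Omega_F^2$.

By Wick's formula, the joint cumulant is $8$ times a sum of six traces, one for each cyclic order of the four quadratic forms. In each trace the matrices $\Omega,e,\Omega,e$ appear in some order, separated by covariance blocks from $\{I,S,S^\T\}$. At least two of these blocks are $S$ or $S^\T$. So each trace has the form $\Tr(F_1eF_2e)$, and
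\[
\Big\lvert\sum_e\Tr(F_1eF_2e)\Big\rvert=\tfrac12\big\lvert\Tr(F_1)\Tr(F_2)+\Tr(F_1F_2^\T)\big\rvert\le\norm{F_1}_*\norm{F_2}_*\:.
\]
If both copies of $\Omega$ lie in the same $F_i$, the right side is at most $n\norm S^2\norm\Omega_F^2$. Otherwise it is at most $\norm S^2\norm\Omega_*^2\le n\norm S^2\norm\Omega_F^2$.
\end{proof}

\end{document}
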